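# From Many Copies to One: Width Bounds for Substructure Extraction in Label-Symmetric Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. (2025) showed that a constant-depth Transformer of width $O(n^k)$ can extract a $k$-vertex pattern from an $n$-vertex graph that contains exactly one copy of it. *Does the promise of a single copy allow a smaller width?* We study this question for label-symmetric Transformers. Like the construction of Dai et al. after it has parsed the graph, they ignore the listing order, and their weights commute with renaming the vertices. For the transitive tournament on $k\ge3$ vertices, we prove that width $\binom nk$ is necessary up to depth $c_k\log\log n$, whatever the precision and the number of heads. The hard inputs are *group hosts*, whose edge relations are subgroups. On this class, for $k\ge4$, the optimal width falls from $\Theta(n^k)$ to $\Theta(n^{\lceil k/2\rceil+1})$ at depth $\Theta(\log\log n)$, and no depth lowers it further. Finally, if the context supplies unordered lists of the copies of pieces with at most $q\le(k-2)/2$ vertices, the optimal constant-depth width is $\Theta(n^{k-2q})$. No complexity hypothesis is used.

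## 1 Introduction

Transformers can read a graph as text and return the vertices that form a requested pattern. Dai et al. [1] explain this ability by Induced Substructure Filtration, in which the model builds the adjacency matrix and then keeps one hidden coordinate for each tuple of vertices. Their extraction theorem assumes that the pattern occurs exactly once and uses width $O(n^k)$ [1, Assumption 3.4 and Theorem 3.5]. Only one of these $n^k$ coordinates is active in the end, so one may hope that most of them can be saved.

We examine this hope for constructions that keep the symmetry of the filtration, in which renaming the vertices merely permutes the hidden coordinates. Lower bounds for symmetric models usually come from the graphs of Cai, Fürer and Immerman (CFI) [2]. These graphs violate the promise. A CFI graph over the $k$-clique has either no $k$-clique or $2^{\binom{k-1}2}$ of them, because the symmetries that hide one copy also produce others.

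This obstacle turns out to be real. In graphs built from group constraints, as CFI graphs are, a unique copy can be found by examining only about $k/2$ vertices at a time. However, doing so can take $\log\log n$ rounds, which a constant-depth model does not have.

Let $T_k$ be the transitive tournament, with edges $(i,j)$ for $1\le i<j\le k$. Our contributions, all for label-symmetric Transformers and fixed $k$, are the following.

1. **The width $n^k$ is optimal at small depth.** For $k\ge3$, extracting a unique $T_k$ needs width $\binom nk$ up to depth $c_k\log\log n$. A connected rigid pattern of treewidth $\tau\ge2$ needs width $\binom n{\tau+1}$ (Section 3).
2. **Depth halves the exponent on group hosts.** For $k\ge4$, the optimal width on these hosts becomes $\Theta(n^{\lceil k/2\rceil+1})$ once the depth exceeds a larger multiple of $\log\log n$ (Section 4).
3. **Unordered lists of $q$-vertex pieces save exactly $n^{2q}$.** At constant depth, the optimal width for $T_k$ with such lists is $\Theta(n^{k-2q})$, provided $k-2q\ge2$ (Section 5).

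Appendix A states the limitations, and Appendix B contains the proofs.

## 2 Preliminary

### 2.1 Problem formulations

**Unique extraction.** Graphs are directed and loopless. The pattern $H$ has vertex set $[k]$. The host $G$ has vertex set $[n]$ and adjacency matrix $A$. A *copy* of $H$ is a tuple $(o_1,\dots,o_k)$ of distinct vertices with $A(o_i,o_j)=1$ for every edge $(i,j)$ of $H$. In *unique extraction*, $G$ has exactly one copy, and the model must output it.

Connectivity and treewidth refer to the underlying undirected graph. A pattern is *rigid* if its only homomorphism to itself is the identity. Every acyclic pattern with a directed Hamiltonian path is rigid, since that path is its only directed walk on $k$ vertices. In particular, $T_k$ is rigid, and it has treewidth $k-1$. Logarithms are binary, and $S+v$ means $S\cup\{v\}$.

**Context.** A *context of order $q$* is a list of blocks, chosen independently of $G$. Each block has a *piece*, which is a pattern on at most $q$ vertices, and holds one token $\bar u$ for each copy of that piece in $G$. The empty piece gives a block with a single token. Such tokens represent prompt words and the $k$ answer positions.

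Every token receives the one-hot code of its block, the one-hot codes of its vertices (padded with zeros), and all of $\mathsf{vec}(A)$. Parsing the graph is thus free, whether it comes as an adjacency list or an edge list. Order $0$ is direct extraction.

### 2.2 Model settings

A Transformer consists of an affine embedding, $L$ layers, and an affine readout to $n$ logits. A layer is multi-head softmax attention followed by an MLP with one hidden layer, both with residual connections. Each token may attend to itself. Whether it may attend to another token depends only on their two blocks.

The *width* is the largest dimension of a hidden space. The hidden spaces are the residual stream, the query, key and value spaces of each head, and the hidden layers of the MLPs. The model succeeds if, for every $j$, the vertex $o_j$ has the strictly largest logit at answer position $j$.

**Definition 2.1 (Label-Symmetric Transformer).** A Transformer is *label-symmetric* if $S_n$ acts on each hidden space by permuting coordinates, in the same way on the queries and keys of a head, and every affine map of the model commutes with these actions. On inputs and logits, $S_n$ acts by renaming vertices.

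Our lower bounds allow real weights, any coordinatewise activation, and any number of heads and blocks. They concern only the first answer position, so feeding answers back does not affect them. Our upper bounds use ReLU and a constant number of heads.

**Remark 2.2.** The construction of [1, Theorem 3.5] takes the following label-symmetric form. Let $H$ have $\eta$ edges. For each $j\in[k]$ and each $k$-tuple $\bar a$ of distinct vertices, use the hidden unit
$$\mathrm{ReLU}\Big(\sum_{(i,i')\in E(H)}A(a_i,a_{i'})+[\text{this is answer position }j]-\eta\Big),$$
and add it to the logit of $a_j$. The width is $O(n^k)$.

### 2.3 Group hosts and twins

**Definition 2.3 (Group Host).** Choose finite groups $V_1,\dots,V_k$ and a subgroup $R_{ij}\le V_i\times V_j$ for each edge $(i,j)$ of $H$. The *group host* has the disjoint union of the $V_i$ as its vertices and the pairs in the $R_{ij}$ as its edges. It may be padded with isolated vertices, and its vertices may be named arbitrarily.

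The model sees only the graph and is not told the groups. A *solution* is a tuple $g\in\prod_iV_i$ with $(g_i,g_j)\in R_{ij}$ for all edges. The identity tuple is always a solution.

If $H$ is connected and rigid, with $k\ge2$, the copies of $H$ are exactly the solutions. Indeed, a copy avoids the padding, and sending $i$ to the index of the part containing $o_i$ is a homomorphism from $H$ to itself.

We measure indistinguishability by Hella's bijective game [3] with $p$ pebbles.

**Definition 2.4 (Twins).** A *position* is a partial isomorphism from $G$ to itself, defined on at most $p$ vertices. Every position is *$0$-safe*. A position is *$(\rho+1)$-safe* if each restriction $\psi$ to fewer than $p$ vertices admits a permutation $f$ of $[n]$ such that $\psi\cup\{a\mapsto f(a)\}$ is a $\rho$-safe position for every $a$. Vertices $a,b$ are *$(p,\rho)$-twins* if $\{a\mapsto b\}$ is $\rho$-safe.

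## 3 Lower Bounds for Substructure Extraction at Small Depth

We first hide a single copy from the pebble game and then derive the width bound.

### 3.1 Hiding a single copy

A CFI graph encodes a flow on $H$. Give this flow a source of unknown strength at one vertex and no sink. Summing the conservation equations shows that the source is zero, but no local argument can detect this. Unfortunately, the flow may still circulate, and each circulation is another copy of $H$.

We remove the circulations by repeating the device. Each edge variable becomes the source of a new flow, which forces it to be zero, again for a global reason. The new edge variables are treated in the same way, and after $D$ levels the remaining variables are set to zero. The resulting *flow tower* has a single solution. By alternating the endpoint at which the sources sit, we ensure that local reasoning climbs only $O(k)$ levels per round.

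**Theorem 3.1 (Hidden Unique Copy).** Let $H$ be connected and rigid, with $k$ vertices, $\eta$ edges and treewidth $\tau\ge2$. Let $\rho\ge0$, $m\ge2$ and $D=2k(\rho+1)$. For every $n\ge k\,m^{\eta^{D+1}}$, there is an $n$-vertex group host with exactly one copy $(o_1,\dots,o_k)$ of $H$, in which at least $m$ vertices are $(\tau,\rho)$-twins of $o_1$.

For $H=T_k$, forgetting directions gives an undirected graph with exactly one $k$-clique, which $k-1$ pebbles cannot single out in $\rho$ rounds. The number of pebbles is best possible, since $k$ pebbles can cover the clique.

### 3.2 The width bound

**Theorem 3.2 (Width at Small Depth).** Let $H$ be connected and rigid, with treewidth $\tau\ge2$, and let $0\le2q\le\tau$. There is $c=c(H)>0$ such that the following holds for all large $n$. Every label-symmetric Transformer with a context of order $q$ and depth at most $c\log\log n$ that solves unique extraction of $H$, even only on group hosts, has width at least
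$$\binom n{\tau+1-2q}.$$

For $H=T_k$ and $q=0$, the bound is $\binom nk$, which matches Remark 2.2 up to a factor depending on $k$.

Below this width, the proof gives a host on which at least $\log n$ vertices share the logit of $o_1$. Sampling therefore succeeds with probability at most $1/\log n$. A fixed tie-breaking order also fails, since the vertices can be renamed.

## 4 Uniqueness Helps at Larger Depth

The flow tower grows doubly exponentially with the number of rounds that it withstands. The next theorem shows that this cannot be avoided with group constraints.

**Theorem 4.1 (Width at Large Depth).** Fix $k\ge4$. Consider unique extraction of $T_k$ on $n$-vertex group hosts by label-symmetric Transformers with a context of order $0$.

(a) Width $O(n^{\lceil k/2\rceil+1})$ suffices at depth $O(\log\log n)$.

(b) For all large $n$, width $\binom n{\lceil k/2\rceil+1}$ is necessary at every depth.

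Part (a) uses the standard local consistency procedure. For $S\subseteq[k]$ with $|S|\le p$, let $F^0_S$ be the set of tuples in $\prod_{i\in S}V_i$ that satisfy the constraints inside $S$. Let $F^{\rho+1}_S$ consist of those $g\in F^\rho_S$ with the following property: for every $S'\subseteq S$ with $|S'|<p$ and every $v\notin S'$, the restriction $g|_{S'}$ extends to a member of $F^\rho_{S'+v}$.

**Theorem 4.2 (Half the Variables Suffice).** Let $k\ge4$ and $p=\lceil k/2\rceil+1$. In an $n$-vertex group host for $T_k$ with a unique copy, every $F^\rho_{\{i\}}$ contains only the identity after $\rho=O(k^4\log(k\log n))$ rounds. The groups need not be abelian.

The proof compares two quantities. Uniqueness forces the constraints to remove many degrees of freedom. A tuple on more than half of the variables can keep passing the extension test only if they remove few. As a result, the logarithm of the number of surviving tuples must decay geometrically.

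## 5 Thinking in Substructures

Dai et al. also let the model list the copies of small pieces before answering [1, Section 5.1]. For $t$ pieces of size at most $q$, each with at most $c$ copies, they obtain width $O(n^q+c^t+c^2t^2n)$. That construction numbers the copies by their order in the trace, which Definition 2.1 and our contexts do not permit. We determine what the content of such a trace provides without its order, and with no bound on $c$.

**Theorem 5.1 (Value of the Listed Pieces).** Fix $q\ge1$ and $k\ge2q+2$. For every $k$-vertex pattern, a constant-depth label-symmetric Transformer with a suitable context of order $q$ solves unique extraction on all hosts at width $O(n^{k-2q})$. For $T_k$ and large $n$, every such model needs width $\binom n{k-2q}$, whichever pieces are listed.

The saving is $n^{2q}$ because attention joins two listed pieces, while its inner product searches over the remaining $k-2q$ vertices. The lists are supplied to the model, and the cost of writing them is not counted.

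## 6 Related work

**Transformers on graphs.** Sanford et al. [4] study graph tasks through parallel computation. Yehudai et al. [5] count patterns with embedding dimension $O(n^{2-1/k})$, but do not charge for the MLP. They also prove a nearly linear lower bound for adjacency-row tokens. Chen, Peng and Wu [6] prove an unconditional bound of $N^{2^{-4L}}$ for function composition on $N$ tokens by general $L$-layer decoders. Their model is broader than ours, but such communication arguments cannot exceed the input size. Rossman's bound of $n^{k/4}$ for cliques [7] needs no symmetry, but concerns constant-depth circuits without counting gates.

**Symmetric computation.** Our simulation lemma (Lemma B.1) adapts known tools to attention. Passing from small orbits to small supports is the method of symmetric circuit complexity [8, 9, 10]. Describing equivariant maps by equality patterns is due to Maron et al. [11], and evaluating them without extra variables follows Geerts and Reutter [12]. Hardness for permutation-invariant networks is also studied in [13].

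**Hiding substructures.** Following Fürer [14] and Arvind et al. [15], Neuen [16] characterized the number of pebbles needed to count a pattern. That lower bound uses CFI graphs and does not impose a uniqueness promise. We borrow from Dawar and Richerby [17] the idea of moving a violated equation like a robber.

The closest constructions with a unique solution are the multipedes of Gurevich and Shelah [18] and their descendants [19, 20]. They show that no fixed number of pebbles suffices for uniquely solvable linear systems, but do not give the exact number for a given pattern. Theorem 4.1(b) is in their spirit. Local consistency and group constraints go back at least to Feder and Vardi [21], and the time complexity of finding unique subgraphs is studied in [22]. To our knowledge, the flow tower and Theorem 4.2 are new.

## 7 Conclusion

For label-symmetric Transformers of constant depth, the width $O(n^k)$ of Dai et al. is optimal even under their promise of a single copy. On group hosts, the promise begins to help at depth $\Theta(\log\log n)$, where the exponent for $T_k$ drops to $\lceil k/2\rceil+1$. Whether a similar drop occurs on all hosts remains open.

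## References

[1] X. Dai, K. Yang, J. Revolinsky, K. Guo, A. Wang, B. Zhang, J. Tang. From sequence to structure: Uncovering substructure reasoning in Transformers. NeurIPS 2025. arXiv:2507.10435.

[2] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[3] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.

[4] C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. NeurIPS 2024.

[5] G. Yehudai et al. Depth-width tradeoffs for Transformers on graph tasks. NeurIPS 2025. arXiv:2503.01805.

[6] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[7] B. Rossman. On the constant-depth complexity of $k$-clique. STOC 2008.

[8] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

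[9] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. ICALP 2020.

[10] A. Dawar, B. Pago, T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. ITCS 2026. arXiv:2502.06740.

[11] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR 2019.

[12] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.

[13] The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[14] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. CIAC 2017.

[15] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *JCSS*, 2020.

[16] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011.

[17] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.

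[18] Y. Gurevich, S. Shelah. On finite rigid structures. *Journal of Symbolic Logic*, 1996.

[19] D. Neuen, P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. STOC 2018.

[20] A. Dawar, K. Khan. Constructing hard examples for graph isomorphism. arXiv:1809.08154.

[21] T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 1998.

[22] M. Kowaluk, A. Lingas, E.-M. Lundell. Unique subgraphs are not easier to find. *International Journal of Computer Mathematics*, 2013.

[23] J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolinae*, 1985.

[24] O. Parekh, C. Phillips, C. James, J. Aimone. Constant-depth and subcubic-size threshold circuits for matrix multiplication. SPAA 2018.

[25] J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

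[26] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *JCTB*, 1993.

## Appendix A Limitation

The lower bounds do not cover models that exploit particular vertex names or the order of tokens within a block. Some such restriction is necessary. The reduction from cliques to triangles [23], combined with constant-depth circuits for fast matrix multiplication [24], beats $n^k$ for large $k$ by breaking the symmetry. Our hard hosts defeat symmetric models, and we do not claim that they are hard for general algorithms.

Theorem 4.1(a) holds only on group hosts. On arbitrary hosts at unbounded depth, our results leave the optimal symmetric width for $T_k$ between $\Omega(n^{\lceil k/2\rceil+1})$ and $O(n^k)$. All bounds are asymptotic and say nothing about the small graphs in the experiments of [1].

## Appendix B More on Theoretical Analysis

### B.1 Preliminaries

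We use two published results.

**Small index** [25, Theorem 5.2A]. Fix $r\ge0$ and let $n$ be large. A subgroup of $\mathrm{Alt}_n$ of index less than $\binom n{r+1}$ contains the pointwise stabilizer in $\mathrm{Alt}_n$ of some set of at most $r$ points.

**Havens** [26]. If $H$ has treewidth $\tau$, one can assign to each vertex set $S$ with $|S|\le\tau$ a component $\beta(S)$ of $H-S$, so that $S'\subseteq S$ implies $\beta(S)\subseteq\beta(S')$.

The following properties of the sets $F_S^\rho$ follow from their definition by induction on $\rho$. They hold for group hosts over any pattern.

- **(F1)** $F^\rho_S$ is a group, and $F^{\rho+1}_S\le F^\rho_S$.
- **(F2)** For $S'\subseteq S$, restriction maps $F^\rho_S$ into $F^\rho_{S'}$.
- **(F3)** If $|S|<p$ and $v\notin S$, each member of $F^{\rho+1}_S$ extends to a member of $F^\rho_{S+v}$.

### B.2 Technical Lemmas

**Lemma B.1 (Simulation).** Let $p\ge2$ and $0\le2q\le p$, and let $n$ be large in terms of $p$. Consider a label-symmetric Transformer with a context of order $q$, depth $L$, and width less than $\binom n{p+1-2q}$. At each answer position, it gives equal logits to any two $(p,5p(L+1))$-twins.

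*Proof.* Fix $G$ and put $r=p-2q$. Say that a real function $X$ of at most $p$ vertices has *rank at most $\rho$* if $X(\bar a)=X(\phi(\bar a))$ for every $\rho$-safe position $\phi$ defined on $\bar a$. A $(\rho+1)$-safe position is $\rho$-safe, so this condition is monotone in $\rho$. We use three rules.

1. Constants, equality and adjacency have rank $0$.
2. Substituting variables and combining functions pointwise do not raise the rank, provided the result has at most $p$ arguments.
3. Summing over one argument raises the rank by at most one.

For the third rule, restrict a $(\rho+1)$-safe position $\phi$ to $\bar a$ and take the permutation $f$ from Definition 2.4. Then
$$\sum_bX(\bar a,b)=\sum_bX(\phi(\bar a),f(b))=\sum_bX(\phi(\bar a),b).$$

*Coordinates.* Let $O$ be an $\mathrm{Alt}_n$-orbit of coordinates in a hidden space, and let $z\in O$. Since $|O|<\binom n{r+1}$, the stabilizer of $z$ contains the stabilizer of some $r$-tuple $\bar a_0$ of distinct vertices. Hence $\pi\bar a_0\mapsto\pi z$ is a well-defined equivariant map from all such $r$-tuples onto $O$, with fibers of equal size. A sum over $O$ is therefore a constant multiple of a sum over these tuples.

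For each block and each orbit, we record the hidden values as a function $X(\bar u,\bar a)$ of the token and the coordinate tuple. We set it to zero unless $\bar u$ is a copy of the piece and the entries of $\bar a$ are distinct. Both conditions have rank $0$.

*Affine maps.* Biases are constant on orbits. Between two given orbits, the weight from $\bar b$ to $\bar a$ is $\mathrm{Alt}_n$-invariant. As $\mathrm{Alt}_n$ is $(n-2)$-transitive, the weight depends only on the set $M=\{(i,j):a_i=b_j\}$. By Möbius inversion, it is a linear combination of the indicators $[M'\subseteq M]$, where $M'$ ranges over partial matchings.

To obtain the term $\sum_{\bar b}[M'\subseteq M]X(\bar u,\bar b)$, first sum over the unmatched entries of $\bar b$. Then substitute entries of $\bar a$ for the matched ones. This uses at most $q+r$ arguments and raises the rank by at most $r$.

The same reasoning covers the readout, whose coordinates are single vertices. It also covers the embedding. Its inputs are constants, $[u_i=b]$ and $A(b_1,b_2)$, each with at most two arguments, so the embedded vectors have rank at most $2$.

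*Attention.* The score of tokens $\bar u,\bar v$ is a linear combination, over orbits, of sums
$$\sum_{\bar a}Q(\bar u,\bar a)K(\bar v,\bar a).$$
These use at most $2q+r=p$ arguments and add at most $r$ to the rank. The numerator of the head's output is a sum, over blocks, of terms
$$\sum_{\bar v}[\bar v\text{ is a token visible to }\bar u]\;e^{\mathrm{score}(\bar u,\bar v)}\,V(\bar v,\bar a).$$
The bracket has rank $0$. These terms use at most $p$ arguments and add at most $q$ to the rank. The denominator is handled in the same way, and division is pointwise.

A layer applies four affine maps in succession, together with attention and pointwise operations. It thus adds at most $5r+q\le5p$ to the rank. The embedding and readout together add at most $2+r\le2p$. The logit, as a function of one vertex, has rank at most $5p(L+1)$. ∎

**Lemma B.2 (Consistency Gives Twins).** In a group host, every $g\in F^\rho_{\{1\}}$ is a $(p,\rho)$-twin of the identity of $V_1$.

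*Proof.* For $g\in F^\rho_S$, let $\phi_g$ multiply $V_i$ on the left by $g_i$ for each $i\in S$, and let it fix the padding. It is a partial isomorphism, because $(g_i,g_j)$ lies in the subgroup $R_{ij}$ for each edge inside $S$. We show by induction that its restrictions to at most $p$ vertices are $\rho$-safe. The case $\rho=0$ is immediate.

Let $g\in F^{\rho+1}_S$, and let $\psi$ be a restriction of $\phi_g$ to fewer than $p$ vertices. Its domain meets a set $S'\subseteq S$ of fewer than $p$ parts. For each $v\notin S'$, choose an extension $g^v\in F^\rho_{S'+v}$ of $g|_{S'}$.

Let $f$ fix the padding, multiply $V_v$ by $g_v$ for $v\in S'$, and multiply $V_v$ by $g^v_v$ for $v\notin S'$. This is a permutation. Each $\psi\cup\{a\mapsto f(a)\}$ is a restriction of $\phi_g$ or of some $\phi_{g^v}$, so it is $\rho$-safe by induction. ∎

### B.3 Proofs for Section 3

**Proof of Theorem 3.1.** Take $p=\tau$.

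*The flow tower.* For each word $\sigma$ over the alphabet $E(H)$ with $|\sigma|\le D$, introduce a variable $x_\sigma\in\mathbb Z_m$. For longer words, read $x_\sigma$ as $0$.

The empty word $\varepsilon$ is *visible* only to vertex $1$, which *owns* it. A word ending in the edge $e$ is visible to the two ends of $e$. It is owned by the tail of $e$ if its length is odd, and by the head if its length is even.

For each vertex $v$ and each word with $|\sigma|\le D$, impose the equation
$$\mathrm{Eq}(\sigma,v):\qquad\sum_{e\text{ leaving }v}x_{\sigma e}-\sum_{e\text{ entering }v}x_{\sigma e}=[v\text{ owns }\sigma]\;x_\sigma .$$
It involves only variables visible to $v$.

Let $V_v$ be the additive group of assignments to the variables visible to $v$ that satisfy all equations at $v$. For an edge $e=(i,j)$, let $R_{ij}$ consist of the pairs that agree on the words ending in $e$. There are at most $\eta^{D+1}$ variables, so the host has at most $km^{\eta^{D+1}}$ vertices. Pad it to $n$ vertices.

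*Uniqueness.* A solution is the same as a global assignment satisfying all the equations. Summing $\mathrm{Eq}(\sigma,v)$ over $v$ gives $0=x_\sigma$. Thus the zero assignment is the only copy of $H$.

*Moving the violations.* Call a global assignment *$(v,\ell)$-defective* if every equation it violates has the form $\mathrm{Eq}(\sigma,v)$ with $|\sigma|\le\ell$.

**Claim 1.** Let the edge $e$ join $v$ and $w$, in either direction, and let $\ell+2\le D$. A $(v,\ell)$-defective assignment can be made $(w,\ell+2)$-defective by changing only variables whose words end in $e$.

Consider a violated equation $\mathrm{Eq}(\sigma,v)$. The variable $x_{\sigma e}$ occurs in exactly three equations, each time with coefficient $\pm1$. These are $\mathrm{Eq}(\sigma,v)$, $\mathrm{Eq}(\sigma,w)$, and the equation of $\sigma e$ at its owner. Change $x_{\sigma e}$ by the amount that repairs $\mathrm{Eq}(\sigma,v)$.

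If $w$ owns $\sigma e$, all other effects are at $w$. If $v$ owns $\sigma e$, also change $x_{\sigma ee}$ so as to cancel the effect on $\mathrm{Eq}(\sigma e,v)$. Ownership alternates, so $w$ owns $\sigma ee$. The other effects of this second change are therefore on $\mathrm{Eq}(\sigma e,w)$ and $\mathrm{Eq}(\sigma ee,w)$.

In both cases, the correction repairs $\mathrm{Eq}(\sigma,v)$ and otherwise affects only equations at $w$ with words of length at most $\ell+2$. The equations are linear, so adding the corrections for all violated equations proves the claim.

**Claim 2.** Let $|S|\le\tau$ and $v\in\beta(S)$. If $x$ is $(v,\ell)$-defective and $\ell+2kj\le D$, then the tuple $x|_S$ of its local assignments at the vertices of $S$ lies in $F^j_S$.

We use induction on $j$. For $j=0$, all equations at vertices of $S$ hold, because $v\notin S$.

For $j\ge1$, induction gives $x|_S\in F_S^{j-1}$. Take $S'\subseteq S$ with $|S'|<\tau$, and take $u\notin S'$. Both $\beta(S)$ and $\beta(S'+u)$ lie in the connected set $\beta(S')$. Hence there is a path in $\beta(S')$, with fewer than $k$ edges, from $v$ to some $w\in\beta(S'+u)$.

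Applying Claim 1 along this path gives a $(w,\ell+2k)$-defective assignment $y$. The path avoids $S'$, so $y|_{S'}=x|_{S'}$. By induction, $y|_{S'+u}\in F^{j-1}_{S'+u}$. This is the required extension, and the claim follows.

*The twins.* For $z\in\mathbb Z_m$, set $x_\varepsilon=z$ and all other variables to zero. This assignment is $(1,0)$-defective. Since $H$ is connected, Claim 1 turns it into a $(w,2k)$-defective assignment with $w\in\beta(\{1\})$, without changing $x_\varepsilon$.

As $2k+2k\rho=D$, Claim 2 gives a member of $F^\rho_{\{1\}}$ with $x_\varepsilon=z$. These $m$ members are distinct, and Lemma B.2 makes them twins of $o_1=0$. ∎

**Proof of Theorem 3.2.** Let the depth be $L\le c\log\log n$. Put $\rho=5\tau(L+1)$ and $m=\lceil\log n\rceil$. If $c$ is small enough and $n$ is large, then $\eta^{D+1}\le\sqrt{\log n}$, and so $km^{\eta^{D+1}}\le n$.

Take the host of Theorem 3.1. If the width is below $\binom n{\tau+1-2q}$, Lemma B.1 with $p=\tau$ shows that at least $m$ vertices share the logit of $o_1$ at the first answer position. The model therefore fails on this host. ∎

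### B.4 Proofs for Section 4

**Proof of Theorem 4.2.** Put $t=p-1=\lceil k/2\rceil$, so that $2\le k-t\le t$. Let $h^\rho_s$ be the average of $\log|F^\rho_S|$ over all sets $S$ of size $s$. Then $h_0^\rho=0$, and (F3) gives
$$h^{\rho+1}_s\le h^\rho_{s+1}\qquad(0\le s\le t).\tag{1}$$
Fix $\rho$ and abbreviate
$$h_s=h^\rho_s,\quad h'_s=h^{\rho+1}_s,\quad\epsilon_s=h_s-h'_s\ge0,\quad\delta_s=h_{s+1}-h_s,\quad\epsilon=\sum_{s=0}^t\epsilon_s .$$

*The cost of one constraint.* Let $|C|\le t$, and let $a<b$ lie outside $C$. Let $J(C,a,b)$ be the group of tuples on $C+a+b$ whose restrictions lie in $F^\rho_{C+a}$ and $F^\rho_{C+b}$. Let $\mu(C,a,b)$ be the logarithm of the index in $J(C,a,b)$ of the subgroup that also satisfies $R_{ab}$.

This index is the number of left cosets of $R_{ab}$ met by the projection of $J(C,a,b)$ to $V_a\times V_b$. By (F2), that projection can only shrink when $C$ grows. So the averages $\mu_s$ of $\mu(C,a,b)$ over all triples with $|C|=s$ satisfy
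$$\mu_0\ge\mu_1\ge\dots\ge\mu_t\ge0 .$$

*Uniqueness makes the cost large.* Fix $C$ with $|C|=t$. Let $X$ be the group of tuples on $[k]$ whose restriction to $C+v$ lies in $F^\rho_{C+v}$ for every $v\notin C$. By (F3), $|X|\ge|F^{\rho+1}_C|$.

Members of $X$ satisfy every constraint with an end in $C$. For $a<b$ outside $C$, the group $X$ projects into $J(C,a,b)$. Hence $R_{ab}$ cuts out a subgroup of $X$ of index at most $2^{\mu(C,a,b)}$.

The intersection of these subgroups consists of solutions, so it is trivial. The index of an intersection is at most the product of the indices, so $\log|X|\le\sum_{a<b}\mu(C,a,b)$. Averaging over $C$ gives
$$h'_t\le\binom{k-t}2\mu_t\le\binom t2\mu_t.\tag{2}$$

*Local consistency makes the cost small.* Now let $|C|=s\le t-1$. By (F3), the restriction map on $F^\rho_{C+a}$ has an image containing $F^{\rho+1}_C$. Its nonempty fibers therefore have size at most $|F^\rho_{C+a}|/|F^{\rho+1}_C|$, and
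$$|J(C,a,b)|\le\frac{|F^\rho_{C+a}|\,|F^\rho_{C+b}|}{|F^{\rho+1}_C|}.$$
The subgroup of $J(C,a,b)$ satisfying $R_{ab}$ contains $F^\rho_{C+a+b}$. Taking logarithms and averaging gives
$$\mu_t\le\mu_s\le2h_{s+1}-h'_s-h_{s+2}=\delta_s-\delta_{s+1}+\epsilon_s .$$

Multiply by $s+1$ and sum over $0\le s\le t-1$. The $\delta$ terms telescope to $h_t-t\delta_t$. We have $h_t=h'_t+\epsilon_t$, and (1) gives $\delta_t\ge-\epsilon_t$. Hence
$$\binom{t+1}2\mu_t\le h'_t+(t+1)\epsilon.\tag{3}$$

*Geometric decay.* Since $\binom{t+1}2-\binom t2=t$, inequalities (2) and (3) give $t\mu_t\le(t+1)\epsilon$. Substituting this into (2) yields $h'_t\le t^2\epsilon$.

Put $\Phi^\rho=\sum_{s=1}^th^\rho_s$. This is nonincreasing in $\rho$, and $\epsilon=\Phi^\rho-\Phi^{\rho+1}$. Repeated use of (1), together with (F1), gives $h^{\rho+t}_s\le h^{\rho+1}_t$ for $1\le s\le t$. Therefore
$$\Phi^{\rho+t}\le t\,h^{\rho+1}_t\le t^3(\Phi^\rho-\Phi^{\rho+t}),\qquad\text{so}\qquad\Phi^{\rho+t}\le\frac{t^3}{t^3+1}\,\Phi^\rho .$$

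Initially $\Phi^0\le t^2\log n$. After $O(k^4\log(k\log n))$ rounds we have $\Phi^\rho<1/k$. Then $\sum_i\log|F^\rho_{\{i\}}|=kh_1^\rho<1$, so every $F^\rho_{\{i\}}$ is trivial. ∎

**Proof of Theorem 4.1(a).** Let $p=\lceil k/2\rceil+1$. The network stores a constant number of Boolean tensors, each indexed by at most $p$ vertices.

An AND of $j$ bits is $\mathrm{ReLU}(\text{sum}-j+1)$. An OR over a vertex index is $1-\mathrm{ReLU}(1-\text{sum})$. A stored bit $x$ is erased by subtracting $\mathrm{ReLU}(x)$. These operations are label-symmetric and need width $O(n^p)$. Attention is not used.

First, with $O(k)$ layers, compute for each $i$ the set $U_i$ of vertices that occur in position $i$ of a directed walk on $k$ vertices. Edges lead from lower to higher parts, so $o_i\in U_i\subseteq V_i$.

For each $S$ with $|S|\le p$, store the tuples in $\prod_{i\in S}U_i$ that have all the edges required inside $S$. Then apply the update that defines $F^{\rho+1}$ from $F^\rho$. It takes one layer of ORs and one of ANDs, and it does not refer to the group operations.

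The update is monotone and never removes a restriction of the true copy. After $\rho$ rounds, the stored set for $\{j\}$ thus contains $o_j$ and is contained in $F^\rho_{\{j\}}$. By Theorem 4.2, it equals $\{o_j\}$ after $O(\log\log n)$ rounds. Answer position $j$ selects this set by an AND with its block code and outputs it as logits. ∎

**Proof of Theorem 4.1(b).** Put $p=\lceil k/2\rceil$ and $s=p-1$, so that $2s<k$. Let $V_i=\mathbb F^s$ for a prime field $\mathbb F$. Define $R_{ij}$ by the single equation
$$\lambda_{ij}(x_i)=\lambda_{ji}(x_j),$$
where the $\lambda_{ij}$ are linear forms. We choose them so that:

(i) for each $i$, any $s$ of the forms $\lambda_{ij}$ with $j\ne i$ are independent;

(ii) the only solution is zero.

Treat the coefficients of the forms as indeterminates. Condition (i) asks that finitely many nonzero determinant polynomials do not vanish.

For (ii), consider the equations of the pairs $\{i,i+j\}$, with $i\in[k]$, $1\le j\le s$, and indices modulo $k$. These $ks$ pairs are distinct because $2s<k$, so they form a square system. Its determinant is a nonzero polynomial. Indeed, it equals $\pm1$ when $\lambda_{i,i+j}$ is the $j$-th coordinate and $\lambda_{i+j,i}=0$.

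The product of all these determinants is a nonzero integer polynomial. Choose an integer point where it is nonzero and a prime that does not divide its value. This gives (i) and (ii), with a host whose size depends only on $k$. Pad it to $n$ vertices.

By (i), any tuple satisfying the constraints on at most $s=p-1$ variables extends to any further variable. Hence $F^\rho_S=F^0_S$ for all $\rho$, and in particular $F^\rho_{\{1\}}=V_1$. By Lemma B.2, all vertices of $V_1$ are $(p,\rho)$-twins of $o_1$ for every $\rho$. Lemma B.1 now rules out width below $\binom n{p+1}$ at every depth. ∎

### B.5 Proofs for Section 5

**Proof of Theorem 5.1.** The lower bound is Theorem 3.2 with $\tau=k-1$.

For the upper bound, put $r=k-2q\ge2$. We show how to output one vertex $o_j$. The $k$ resulting constructions run in parallel, with separate blocks, heads and coordinates. Keys and values are set to zero outside their intended block.

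Split $[k]=P\sqcup P'\sqcup C$ with $|P|=|P'|=q$ and $j\in P'$. The first block lists the copies $\bar u$ of $H[P]$. The second lists the copies $\bar v$ of $H[P']$ and attends to the first. The answer position attends to the second.

*Local features.* Each token computes the adjacency rows of its vertices by
$$A(u_i,a)=\sum_b\mathrm{ReLU}\big([u_i=b]+A(b,a)-1\big),$$
and their columns likewise. With a constant number of further MLPs, it computes the relevant bits among the following, for $\bar c\in[n]^C$, $i\in P$ and $a\in[n]$.

- $K(\bar u,\bar c)=1$ if and only if $(\bar u,\bar c)$ is a copy of $H[P\cup C]$.
- $Q(\bar v,\bar c)=1$ if and only if $(\bar v,\bar c)$ is a copy of $H[P'\cup C]$.
- $N_i(\bar v,a)=1$ if and only if $\bar v$, with $a$ in role $i$, is not a copy of $H[P'+i]$.

Each is a fixed Boolean function of a bounded number of stored bits. These steps are label-symmetric and have width $O(n^r)$.

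*The join.* Consider
$$s(\bar v,\bar u)=\sum_{\bar c}Q(\bar v,\bar c)K(\bar u,\bar c)-n^r\sum_{i\in P}\sum_aN_i(\bar v,a)\,[u_i=a]-\tfrac12 .$$
This is a label-symmetric inner product of dimension $n^r+qn+1$.

If $\bar u$ and $\bar v$ share a vertex or miss a required edge between them, the penalty is at least $n^r$. Otherwise, the penalty is zero and the first sum counts the copies of $H$ that extend both. Thus $s\ge\frac12$ when such a copy exists, and $s\le-\frac12$ otherwise.

Let $\lambda=\lceil2\ln(3n^q)\rceil$. Token $\bar v$ attends to each $\bar u$ with score $\lambda s(\bar v,\bar u)$ and value $1$, and to itself with score $0$ and value $0$. There are at most $n^q$ tokens $\bar u$. The output is therefore at least $3/4$ if $\bar v$ extends to a copy of $H$, and at most $1/4$ otherwise. An MLP turns this output into an exact bit. By uniqueness, exactly one token has bit $1$.

*The answer.* The answer position attends to each $\bar v$ with score $\lambda$ times its bit, and to itself with score $0$. The value of $\bar v$ is the one-hot code of its vertex in role $j$. The marked token receives more than half of the attention, so $o_j$ has the strictly largest logit. ∎
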